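# JFB at the Interpolation Threshold: Sharp Stability Criteria for Implicit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-Free Backpropagation (JFB) trains an implicit network by differentiating only the last step of its fixed point iteration. Its usual justification concerns one sample. We ask how many samples JFB can be trained on. For Gaussian data and shared weights, the answer is not monotone: JFB is stable on small and on large data sets, and unstable in a window around the point where samples and weights are equal in number. For linear networks we give a sharp criterion that covers weight decay and ill-conditioned data. It compares the angle between the JFB direction and the gradient with the amount by which least squares amplifies label noise. We also compute the test error of the JFB limit, find the exact window for nonlinear networks with one filter, and show that a window persists when several filters and all latent weights are trained.

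---

An implicit network (Bai, Kolter, and Koltun 2019) maps data $d$ to
$$\mathcal N_\Theta(d)=S(u_d^\star),\qquad u_d^\star=R(u_d^\star,Q_\Theta(d)),\tag{1}$$
where $R$ is a $\gamma$-contraction in $u$. Its gradient contains the inverse of $\mathcal J=I-\partial_uR$. The JFB scheme of Wu Fung et al. (2022) replaces this inverse by the identity. They prove that the result is a descent direction for the loss of one sample, provided a Gram matrix of weight derivatives has condition number at most $1/\gamma$. They suggest that this condition is unnecessary in practice, because worst cases are rare and updates are averaged over many samples. That suggestion raises three questions about typical data:

- ▸ How many samples can JFB fit with $P$ weights?
- ▸ How many samples does it take for averaging to make JFB safe?
- ▸ When JFB converges, what is its test error?

We answer all three in a Gaussian model. Let $\alpha$ be the angle between the backward signals of JFB and of exact backpropagation. For a linear network with white data, JFB on $N$ samples diverges in the window
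$$\cos^2\alpha<\frac NP<\frac1{\cos^2\alpha}\tag{2}$$
and converges on either side of it. For general data, the criterion for convergence is
$$\tan^2\alpha\times\big(\text{test error of ridge regression per unit of label noise}\big)<1.\tag{3}$$
Thus the double descent peak, which affects only the test error of gradient descent, makes the *training* loss of JFB explode.

## 1 Why Count Samples?

**Existing guarantees do not depend on $N$.** Wu Fung et al. (2022) and Geng et al. (2021) give sufficient conditions for descent. Bolte, Pauwels, and Vaiter (2023) bound the gradient error in terms of $\gamma$. Gelphman et al. (2026) prove convergence of minibatch JFB in optimal control, using the same conditioning hypothesis together with variance bounds. Dandapanthula and Ramdas (2025) prove convergence for models with a scalar latent state, where $\alpha=0$. We know of no earlier sharp criterion in terms of the sample size or the data spectrum.

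**Descent on each sample is not enough.** Inside the window (2), every sample satisfies the conditioning hypothesis, with condition number tending to one. The expected JFB direction is even a positive multiple of the negative population gradient. Training still diverges (Section 4.1).

**Descent on the training loss is not needed.** For $1-\sin\alpha<N/P<1-\sin^2\alpha$, JFB increases the training loss at some weights, yet converges from every initialization. An argument based on descent of the loss therefore cannot reach the threshold.

**Limitations.** We treat Gaussian patches, shared filters, a scalar output, squared loss and exact fixed points. The nonlinear results are local. With several filters we prove that a window exists but do not locate its edges. We make no claim at the threshold itself.

## 2 Network and Data Formulation

An input $d\in\mathbb R^{n\times D}$ has $n$ rows, such as image patches or graph nodes. A filter $\Theta\in\mathbb R^D$ acts on every row, giving $q=Q_\Theta(d)=d\Theta$. The latent iteration then mixes the rows.

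**Assumption 2.1.** *The inputs $d_1,\dots,d_N$ are independent. Their rows are independent centered Gaussians with covariance $\Sigma$, whose eigenvalues are $s_1\ge\dots\ge s_D>0$. The output is scalar, and the training loss is $\frac12\sum_ir_i^2$ with $r_i=\mathcal N_\Theta(d_i)-y_i$.*

This assumption holds throughout. We let $N\to\infty$ with the number $P$ of trained weights at most polynomial in $N$. The objects $n,R,S$ and $\gamma<1$ are fixed, while $\Sigma$ and the weight decay $\lambda\ge0$ may vary with $N$. We write w.h.p. for "with probability tending to one."

Let $\psi_i$ be the gradient of $\mathcal N_\Theta(d_i)$. Let $\phi_i$ be its JFB substitute, the gradient of $S(R(u,Q_\Theta(d_i)))$ with $u$ held at $u^\star_{d_i}$. The *JFB flow* is
$$\dot\Theta=-\sum_{i=1}^Nr_i\phi_i-\lambda\Theta.\tag{4}$$
Let $\Phi,\Psi$ have rows $\phi_i,\psi_i$. If the network is linear or the residuals vanish, the linearization of (4) is $-(\Phi^\top\Psi+\lambda I)$. Exact backpropagation has $\Psi^\top\Psi$ in place of $\Phi^\top\Psi$, so it has no growing mode.

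**The backward angle.** The two schemes send to $q$ the signals
$$h=(\partial_qR)^\top\nabla S,\qquad g=(\partial_qR)^\top\mathcal J^{-\top}\nabla S.$$
Let $\alpha$ be the angle between them. If the injection is additive, $R(u,q)=R_0(u)+q$, then $h=\mathcal J^\top g$ and $\|g-h\|\le\gamma\|g\|$. For $h\ne0$ this gives
$$\langle h,g\rangle>0,\qquad\sin\alpha\le\gamma.$$
Equality holds when $R_0$ is $\gamma$ times a plane rotation by $\arccos\gamma$.

**Noise amplification.** Put $\mathrm{df}_r(\kappa)=\sum_j\big(s_j/(s_j+\kappa)\big)^r$. Let $\kappa\ge0$ be the unique solution of
$$\kappa\,(N-\mathrm{df}_1(\kappa))=\lambda,\qquad\mathrm{df}_1(\kappa)\le N,\tag{5}$$
and define
$$\Gamma=\mathrm{df}_2(\kappa)/N.$$
The variance of ridge regression per unit of label noise is asymptotically $\Gamma/(1-\Gamma)$ (Hastie et al. 2022; Cheng and Montanari 2024). Lemma A.4 proves the version we need. Criterion (3) therefore reads $\Gamma<\cos^2\alpha$.

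**Assumption 2.2.** *There is a constant $C$ such that $s_j\le C(l/j)^Cs_l$ for all $j\le l\le D$.*

**Remark 2.1.** This covers bounded condition numbers and all power laws. It is used only to prove divergence.

## 3 Stability of Backpropagation

We begin with the *linear network*: $R(u,q)=Wu+q$ with $\|W\|\le\gamma$, and $S(u)=\langle h,u\rangle$. The filter is trained, so $P=D$. We scale the readout so that $\langle h,g\rangle=1$.

**Theorem 3.1.** *Fix $\delta>0$. For the linear network, the following hold w.h.p.*

*(a) If $\Gamma\le\cos^2\alpha-\delta$, the JFB flow converges exponentially fast for all labels and all initial weights. If $\lambda=0$ and $P>N$, the limit has zero training loss.*

*(b) If $\Gamma\ge\cos^2\alpha+\delta$ and Assumption 2.2 holds, the training loss grows exponentially for all labels and almost all initial weights.*

Part (a) places no restriction on the condition number of $\Sigma$. Over all $\gamma$-contractive linear networks, the sharp condition is $\Gamma<1-\gamma^2$.

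The mechanism is a feedback loop. The component of $g$ orthogonal to $h$ affects the predictions but is absent from the backward pass. To JFB it looks like label noise, with variance $\tan^2\alpha$ times the current squared error. Fitting that noise creates new error, and (3) says that the gain around the loop is below one. The same gain determines the final error.

**Corollary 3.1.** *In case (a), let $y_i=\mathcal N_{\Theta^\star}(d_i)+\varepsilon_i$ with noise independent of the inputs, and let $\Theta_\infty$ be the limit of (4) from zero. Put $\xi_i=d_i^\top h/\|h\|$, which has covariance $\Sigma$. Let $\hat\Theta$ be the ridge estimate with penalty $\lambda$ (of minimum norm if $\lambda=0$) for covariates $\xi_i$ and responses $\langle\xi_i,\Theta^\star\rangle+\|h\|\varepsilon_i$. Then w.h.p.*
$$\|\Sigma^{1/2}(\Theta_\infty-\Theta^\star)\|^2=(1+o(1))\,\frac{1-\Gamma}{1-\Gamma\sec^2\alpha}\,\|\Sigma^{1/2}(\hat\Theta-\Theta^\star)\|^2.\tag{6}$$

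For nonlinear networks we take $\Sigma=I$, $\lambda=0$ and labels $y_i=\mathcal N_{\Theta^\star}(d_i)$. We call the teacher $\Theta^\star$ *stable* if trajectories starting near it stay near it and have exponentially decaying loss. We call it *unstable* if the linearization has a growing mode, which implies Lyapunov instability. The quantities $h,g,\alpha$ are now functions of $q$, which is standard Gaussian at the teacher.

**Assumption 3.1.** *The filter is normalized: $Q_\Theta(d)=d\Theta/\|\Theta\|$ with $\Theta$ on the unit sphere, so $P=D-1$. The injection is additive, $R_0$ and $S$ are $C^2$, $S$ is Lipschitz, and $h\ne0$ almost surely.*

An example is $u=\tanh(Wu+q)$ with a linear readout, written in terms of its preactivations. This rewriting does not change the JFB direction.

**Theorem 3.2.** *Let Assumption 3.1 hold and $N/P\to\rho\in(0,\infty)\setminus\{1\}$. Put $a=\langle h,g\rangle$ and $\ell=a/(a+\nu)$, where $\nu=0$ if $\rho<1$, and $\nu$ solves $\rho\,\mathbb E\ell=1$ if $\rho>1$. Define*
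$$\Xi=\rho\;\mathbb E\big[\ell^2\sec^2\alpha\big].$$
*Then w.h.p. the teacher is stable if $\Xi<1$ and unstable if $\Xi>1$.*

For $N<P$ the criterion is $N\,\mathbb E\sec^2\alpha<P$. So a sample costs JFB $\sec^2\alpha$ weights, where it costs the exact gradient one. Moreover, $\Xi\to0$ as $\rho\to\infty$, which confirms that enough averaging makes JFB stable. As $\rho\to1$, however, $\Xi\to\mathbb E\sec^2\alpha$. This exceeds one unless $\alpha=0$ almost surely.

The last result lets every weight be trained.

**Assumption 3.2.** *There are $k$ filters, $Q_\Theta(d)=dU$ with $U\in\mathbb R^{D\times k}$, and $R,S$ depend on further trained weights $\vartheta\in\mathbb R^m$. Both maps are jointly $C^2$. The numbers $k,m$ and the teacher's $\vartheta^\star$ are fixed, and $U^\star$ has orthonormal columns. At the teacher, $h,g\in\mathbb R^{n\times k}$ are bounded, the $\vartheta$-components of $\phi_i,\psi_i$ are square integrable, and $[\,h\ \ g\,]$ has rank $2k$ almost surely.*

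The rank condition requires $n\ge2k$. For analytic networks it holds as soon as it holds at one $q$.

**Theorem 3.3.** *Under Assumption 3.2 there is $\eta>0$ such that, if $|N/P-1|\le\eta$, the teacher is unstable w.h.p.*

**Related Random Matrix Results.** For white data and a linear network, $\Phi^\top\Psi$ is a non-Hermitian Wishart matrix. Its limiting spectrum is an ellipse, derived by Vinayak and Benet (2014) and proved for complex entries by Akemann, Byun, and Kang (2021). The latter also find when the ellipse contains the origin, and the endpoints in (2) correspond to their critical correlation.

Ahmadian, Fumarola, and Miller (2015) use diagrams to derive a Frobenius norm criterion for the bulk spectrum of a structured random perturbation, and an amplification factor of the type in (6). They note that outliers can keep this criterion from deciding stability. Bordenave and Capitaine (2016) control outliers for bounded additive deformations. Our Lemmas A.2 and A.3 turn the Frobenius criterion into statements about the leftmost eigenvalue, without a limiting spectrum or a bound on the condition number. Divergence caused by a mismatched adjoint, and its repair by a shift, are also known in tomography (Dong et al. 2019).

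## 4 Examples

All examples concern the linear network.

### 4.1 White Data

For $\Sigma=I$ and $\lambda=0$ we have $\Gamma=\min(N/P,P/N)$, which gives (2). At $N=P$, equation (5) shows that the critical weight decay is $\lambda=N(1-\cos\alpha)^2/\cos\alpha$.

When $N\asymp P$, the per-sample Gram matrices $d_id_i^\top/P$ tend uniformly to $I$. Also $\mathbb E\,\phi_i\psi_i^\top=I$ and $\mathbb E\,\psi_i\psi_i^\top=\|g\|^2I$. These are the facts quoted in Section 1.

Now let $N/P\to\rho<1$. Rotating the pair $(X,Z)$ in (10) by $\alpha/2$ gives independent standard Gaussian matrices $X_\pm$ with
$$-\cos\alpha\,\frac{d}{dt}\frac{\|r\|^2}2=\frac{1+\cos\alpha}2\|X_+^\top r\|^2-\frac{1-\cos\alpha}2\|X_-^\top r\|^2.$$
The limiting spectrum of $(X_+X_+^\top)^{-1}X_-X_-^\top$ has upper edge $(1+w)/(1-w)$, where $w=\sqrt{2\rho-\rho^2}$ (Wachter 1980). Hence the loss increases somewhere once $w>\cos\alpha$, that is, once $\rho>1-\sin\alpha$.

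### 4.2 Ill-Conditioned Data

Let $\lambda=0$, $s_j=j^{-b}$ with $b>1$, and $P/N\to\infty$. Riemann sums give
$$\Gamma\to\frac{\int_0^\infty(1+x^b)^{-2}dx}{\int_0^\infty(1+x^b)^{-1}dx}=1-\frac1b,$$
as in Mallinar et al. (2022). So JFB converges if $b\sin^2\alpha<1$ and diverges if $b\sin^2\alpha>1$, however large $P/N$ is. If instead overfitting is benign, meaning $\Gamma\to0$, JFB converges for every $\gamma<1$ and the factor in (6) tends to one.

For $\lambda=0$ and any $\Sigma$, Cauchy–Schwarz gives $\Gamma\ge\min(N/P,P/N)$. A fixed positive definite preconditioner only changes $\Sigma$. Within Assumption 2.2, no such preconditioner narrows the window (2).

### 4.3 Neumann Backpropagation

Truncating the Neumann series at order $j$ replaces $h$ by $(I-(W^\top)^{j+1})g$. The proof of Theorem 3.1 applies after rescaling, now with $\sin\alpha\le\gamma^{j+1}$. The worst-case window shrinks geometrically, but a window remains whenever $\alpha\neq0$.

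## 5 Conclusion

In the Gaussian model, the convergence of JFB is decided by the backward angle and by how strongly the regression problem amplifies noise. Per-sample conditioning and descent do not decide it. It remains open to locate the edges of the window for several filters, and to treat dense layers and non-Gaussian data.

## References

Ahmadian, Y.; Fumarola, F.; and Miller, K. D. 2015. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E* 91.

Aizenman, M.; and Molchanov, S. 1993. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157.

Akemann, G.; Byun, S.-S.; and Kang, N.-G. 2021. A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality. *Ann. Henri Poincaré* 22.

Bai, S.; Kolter, J. Z.; and Koltun, V. 2019. Deep equilibrium models. *NeurIPS*.

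Bartlett, P.; Long, P.; Lugosi, G.; and Tsigler, A. 2020. Benign overfitting in linear regression. *PNAS* 117.

Bolte, J.; Pauwels, E.; and Vaiter, S. 2023. One-step differentiation of iterative algorithms. arXiv:2305.13768.

Bolthausen, E. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Bordenave, C.; and Capitaine, M. 2016. Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.

Cheng, C.; and Montanari, A. 2024. Dimension free ridge regression. *Ann. Statist.* 52.

Dandapanthula, S.; and Ramdas, A. 2025. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.

Dong, Y.; Hansen, P. C.; Hochstenbach, M.; and Riis, N. 2019. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. *SIAM J. Sci. Comput.* 41.

Gelphman, E.; Verma, D.; Yang, N. T.; Osher, S.; and Wu Fung, S. 2026. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.

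Geng, Z.; et al. 2021. On training implicit models. arXiv:2111.05177.

Hastie, T.; Montanari, A.; Rosset, S.; and Tibshirani, R. J. 2022. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

Mallinar, N.; et al. 2022. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Vinayak; and Benet, L. 2014. Spectral domain of large nonsymmetric correlated Wishart matrices. arXiv:1403.7250.

Wachter, K. 1980. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.

Wu Fung, S.; Heaton, H.; Li, Q.; McKenzie, D.; Osher, S.; and Yin, W. 2022. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*. arXiv:2103.12803.

# Appendix

## A Proofs

Constants $c,C>0$ do not depend on $N$ and may change from line to line. A quantity is *negligible* if it is $O(N^{-s})$ for every $s$. The matrix $Z$ is always $N\times P$ and standard Gaussian, so $\|Z\|\le N^C$ w.h.p. In Lemmas A.1–A.3 the other given matrices are deterministic, and the probability bounds depend only on the stated constants. We may therefore apply these lemmas conditionally.

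We use three standard Gaussian facts (see Vershynin 2018 for the inequalities).

- **(G1)** For standard Gaussian $x$ and $M\succeq0$, $\;\mathbb P(|x^\top Mx-\operatorname{tr}M|>t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\,t/\|M\|\})$.
- **(G2)** Let $x_j\in\mathbb R^N$ be independent standard Gaussians and $w_j\in[0,1]$. With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\sum w_jx_jx_j^\top$ lie within $\sqrt N+1+t$ of $(\sum w_j)^{1/2}$. This follows from the Gordon and Chevet inequalities and Gaussian concentration.
- **(G3)** Let $X$ be standard Gaussian of size $N_1\times N_2$, with $N_1\le(1-\delta)N_2$. Then w.h.p. $XX^\top\succeq cN_2I$, and all diagonal entries of $(XX^\top)^{-1}$ are $(1+o(1))/(N_2-N_1)$. Indeed, their reciprocals have law $\chi^2_{N_2-N_1+1}$.

Call $v_1,\dots,v_k\in\mathbb C^P$ *adaptive* if each $v_j$ is a function of $Zv_1,\dots,Zv_{j-1}$. The first lemma uses Gaussian conditioning, as in Bolthausen (2014).

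**Lemma A.1.** *Fix $\epsilon>0$. Let $L$ be a complex matrix with $N$ columns and $\|L\|\le CN^{-1/2}$, and let $v_1,\dots,v_k$ be adaptive with $k\le\sqrt N$. With probability at least $1-Ce^{-cN}$, every $v$ in their complex span satisfies*
$$\big|\,\|LZv\|^2-\|L\|_F^2\|v\|^2\big|\le\epsilon\|v\|^2.$$

*Proof.* Apply Gram–Schmidt to the real and imaginary parts of the $v_j$, in order. This gives real orthonormal vectors $o_1,o_2,\dots$, each determined by the images under $Z$ of the earlier ones. Pad the list in the same way to length $\min(2k,P)$. By rotation invariance, the matrix $G$ with columns $Zo_j$ is standard Gaussian.

For a fixed complex unit vector $z$, $\|LGz\|^2$ is a nonnegative quadratic form in the entries of $G$. Its trace is $\|L\|_F^2\le C$ and its norm is at most $\|L\|^2\le C/N$. By (G1), it is within $\epsilon/2$ of its mean with probability at least $1-2e^{-cN}$. A union bound over a $1/4$-net of at most $9^{4k}$ vectors gives $\|G^\top L^*LG-\|L\|_F^2I\|\le\epsilon$. ∎

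The next two lemmas concern real matrices $K_0,B\in\mathbb R^{N\times N}$ and $F\in\mathbb R^{P\times N}$, with
$$K=K_0+BZF,\qquad L(\zeta)=F(K_0+\zeta)^{-1}B.$$
We extend $L$ across its removable singularities. Sylvester's identity gives
$$\det(K+\zeta)=\det(K_0+\zeta)\,\det(I+L(\zeta)Z).\tag{7}$$
Both lemmas use the condition
$$\|L(\zeta)\|\le CN^{-1/2},\qquad\|L(\zeta)\|_F\le1-\delta.\tag{8}$$

**Lemma A.2.** *If (8) holds for all $\operatorname{Re}\zeta\ge0$, then w.h.p. $I+L(\zeta)Z$ is invertible for all $\operatorname{Re}\zeta\ge0$.*

*Proof.* We bound a power of $L(\zeta)Z$ at one point (Step 1) and then on the half-plane (Step 2). Let $k=\lceil\log^2N\rceil$.

**Step 1.** Fix $\zeta$ and a vector $x$. The vectors $(LZ)^jx$ are adaptive, so Lemma A.1 gives $\|(LZ)^kx\|\le(1-\delta/2)^k\|x\|$. Apply this to each coordinate vector. With probability at least $1-CPe^{-cN}$, the norm $\|(LZ)^k\|\le\sqrt P(1-\delta/2)^k$ is negligible.

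**Step 2.** The real and imaginary parts of each entry of $L(i\omega)$ are rational in $\omega$, of degree at most $2N$ and bounded by one. Each therefore has total variation at most $4N$, and the curve $\omega\mapsto L(i\omega)$ has polynomial length. When $\|Z\|\le N^C$, the map $L\mapsto(LZ)^k$ is $\exp(C\log^3N)$-Lipschitz on the unit ball.

Apply Step 1 on a net of the curve of size $\exp(C\log^3N)$. Then w.h.p. $\|(L(i\omega)Z)^k\|\le1/2$ for all real $\omega$. The maximum principle extends this bound to $\operatorname{Re}\zeta\ge0$. Hence $-1$ is never an eigenvalue of $L(\zeta)Z$ there. ∎

**Lemma A.3.** *Let $\zeta_0>0$ and let $C_0\ge1$ be a constant. Suppose that:*

*(i) for $\operatorname{Re}\zeta\ge C_0\zeta_0$, the matrix $K_0+\zeta$ is invertible and (8) holds;*

*(ii) $K_0+\zeta_0$ is invertible, and for some $V$ with $\|V\|\le1$, the matrix $L_0=VL(\zeta_0)$ satisfies $\|L_0\|\le CN^{-1/2}$ and $\|L_0\|_F\ge1+\delta$.*

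*Then w.h.p. $K$ has an eigenvalue with negative real part.*

*Proof.* Suppose $K$ has no such eigenvalue. We bound its resolvent (Step 1), approximate a resolvent vector from a small adaptive subspace (Step 2), and contradict Lemma A.1 (Step 3). Each step discards an event of probability $o(1)$.

**Step 1.** The function $\mathcal G(\zeta)=F(K+\zeta)^{-1}B$ is analytic for $\operatorname{Re}\zeta>0$, and
$$\mathcal G=L-LZ\mathcal G=L-\mathcal GZL.\tag{9}$$
We use a fractional moment bound in the manner of Aizenman and Molchanov (1993). The determinant of $K+\zeta$ is affine in $Z_{ij}$, with logarithmic derivative $\mathcal G_{ji}$. So, wherever it is defined, $\mathcal G_{ji}$ is zero or equals $1/(Z_{ij}-z)$, where $z\in\mathbb C$ depends only on the other entries. Setting it to zero elsewhere, we get $\mathbb E|\mathcal G_{ji}(\zeta)|^{1/2}\le C$ for every $\zeta$.

The map $\chi(w)=3C_0\zeta_0(1+w)/(1-w)$ sends the unit disc onto the right half-plane, and sends $|w|\le1/2$ into $\operatorname{Re}\zeta\ge C_0\zeta_0$. The point $w_0=\chi^{-1}(\zeta_0)$ depends only on $C_0$, and $|w_0|\ge1/2$. Fix $|w_0|<r_1<r_2<1$. By Markov's inequality, w.h.p. the mean of $\sum_{i,j}|\mathcal G_{ji}\circ\chi|^{1/2}$ over $|w|=r_2$ is at most $N^2P$. This function is subharmonic. Hence $\|\mathcal G(\chi(w))\|\le N^C$ for $|w|\le r_1$.

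**Step 2.** Choose a unit vector $x$ with $\|L_0x\|=\|L_0\|\ge N^{-1/2}$, and put $e(w)=\mathcal G(\chi(w))x$. Let $m=\lceil\log^2N\rceil$, and let $w_1,\dots,w_m$ be the roots of $w^m=2^{-m}$. Hermite's interpolation formula reads
$$e(w_0)-\sum_{l=1}^mc_l\,e(w_l)=\frac1{2\pi i}\oint_{|w|=r_1}\frac{w_0^m-2^{-m}}{w^m-2^{-m}}\,\frac{e(w)}{w-w_0}\,dw,$$
where $c_l=m^{-1}\sum_{0\le j<m}(w_0/w_l)^j$. Thus $|c_l|\le2^m$. The right side has norm at most $N^C(|w_0|/r_1)^m$, which is negligible.

Let $k=\lceil\log^3N\rceil$ and $L_l=L(\chi(w_l))$ for $1\le l\le m$. Iterating the second identity in (9) gives
$$e(w_l)=\sum_{0\le j<k}(-L_lZ)^jL_lx-\mathcal G(\chi(w_l))\,Z(-L_lZ)^{k-1}L_lx.$$
The $mk$ vectors in these sums form an adaptive list. By (i) and Lemma A.1, each remainder has norm at most $N^C(1-\delta/2)^k$. This stays negligible after multiplication by $m2^m$. So $e=e(w_0)$ is at negligible distance from a vector $v$ in the span of the list.

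**Step 3.** The first identity in (9) gives $Ve=L_0x-L_0Ze$. Let $\Pi$ project onto the orthogonal complement of $L_0x$. Then $\Pi Ve=-\Pi L_0Ze$ and $\|\Pi L_0\|_F^2\ge(1+\delta)^2-C/N$. Lemma A.1 yields
$$(1+\delta/2)\|v\|\le\|\Pi L_0Zv\|\le\|v\|+\text{negligible}.$$
Hence $v$ and $e$ are negligible, and so is $L_0x=Ve+L_0Ze$. This contradicts $\|L_0x\|\ge N^{-1/2}$. ∎

The last lemma gives the ridge variance formula together with an operator norm bound. It splits the spectrum into a head and a tail, as in Bartlett et al. (2020).

**Lemma A.4.** *Let $x_1,\dots,x_P\in\mathbb R^N$ be independent standard Gaussians, let $s_j>0$, and suppose $\lambda>0$ or $P>N$. Define $\kappa$ by (5), put $\ell_j=s_j/(s_j+\kappa)$, and suppose $\Gamma\le1-\delta$. Let $A=\lambda I+\sum s_jx_jx_j^\top$, and let $Y$ have columns $s_jA^{-1}x_j$. Then w.h.p. $\|Y\|\le CN^{-1/2}$ and, uniformly in $j$,*
$$\|s_jA^{-1}x_j\|^2=(1+o(1))\frac{\ell_j^2}{N(1-\Gamma)}.$$

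*Proof.* We bound $A$ from below (Step 1), bound $Y$ (Step 2), and compute its columns (Step 3). Rescale so that $\kappa=1$. Then $\lambda+\sum\ell_j=N$.

**Step 1.** Put $A_j=A-s_jx_jx_j^\top$. We claim that $A_j\succeq cNI$ for all $j$. This is clear if $\lambda\ge\delta N/4$. Otherwise the weights $w_j=2\ell_j-\ell_j^2\le\min(1,2s_j)$ have sum $2(N-\lambda)-N\Gamma\ge(1+\delta/2)N$. The claim then follows from (G2) and a union bound.

**Step 2.** Call $j$ a head index if $\ell_j^2>1-\delta/2$. There are at most $(1-\delta/2)N$ of these. The remaining, tail, indices have $s_j\le C\ell_j$. By (G2), $A_{\rm t}=\lambda I+\sum_{\rm tail}s_jx_jx_j^\top\preceq CNI$.

The tail columns of $Y$ satisfy $Y_{\rm t}Y_{\rm t}^\top\preceq CA^{-1}\preceq(C/N)I$. If $X_{\rm h}$ has the head vectors $x_j$ as columns, then $Y_{\rm h}X_{\rm h}^\top=I-A^{-1}A_{\rm t}$ has bounded norm. By (G3), $\|Y_{\rm h}\|\le CN^{-1/2}$.

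**Step 3.** Let $t_r=\operatorname{tr}A^{-r}$ for $r=1,2$. By Step 2, at least $\delta N/2$ eigenvalues of $A$ are at most $CN$, so $t_r\asymp N^{1-r}$. Interlacing gives $|\operatorname{tr}A_j^{-r}-t_r|\le CN^{-r}$. By (G1), $x_j^\top A_j^{-r}x_j=(1+o(1))t_r$ uniformly in $j$. The Sherman–Morrison formula then gives
$$x_j^\top A^{-r}x_j=(1+o(1))\frac{t_r}{(1+s_jt_1)^r}.$$
Put $\varphi(t)=\lambda t+\sum s_jt/(1+s_jt)$. This function is increasing, with $\varphi(1)=N$, $\varphi'(1)=N(1-\Gamma)$, and $\varphi'\ge\delta N/4$ on $[0,2]$.

The identity $\operatorname{tr}(AA^{-1})=N$ now reads $\varphi(t_1)=(1+o(1))N$, so $t_1\to1$. The identity $\operatorname{tr}(AA^{-2})=t_1$ reads $t_2\varphi'(1)=1+o(1)$. Substituting in the case $r=2$ of the display gives the claim. ∎

**Theorem 3.1 (restated).** *W.h.p. the linear JFB flow converges if $\Gamma\le\cos^2\alpha-\delta$. Under Assumption 2.2, it diverges if $\Gamma\ge\cos^2\alpha+\delta$.*

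*Proof.* We identify $L$ (Step 1), prove convergence (Step 2), choose the scale $\zeta_0$ (Step 3), and prove divergence (Step 4). Put $\tau=\tan\alpha$.

**Step 1.** Here $\phi_i=d_i^\top h$ and $\psi_i=d_i^\top g$. Write $g=h/\|h\|^2+g^\perp$, where $g^\perp\perp h$ and $\|g^\perp\|=\tau/\|h\|$. There are then independent standard Gaussian $N\times P$ matrices $X,Z$ with
$$\Phi=\|h\|X\Sigma^{1/2},\qquad\Psi=\|h\|^{-1}(X+\tau Z)\Sigma^{1/2}.\tag{10}$$
Condition on $X$. The matrix $K=\Psi\Phi^\top+\lambda I$ has the required form, with $K_0=X\Sigma X^\top+\lambda I$, $B=\tau I$ and $F=\Sigma X^\top$. Thus
$$L(\zeta)=\tau Y_{\lambda+\zeta},\qquad Y_\mu=\Sigma X^\top(X\Sigma X^\top+\mu)^{-1}.$$
If $\operatorname{Re}\mu'\ge\mu\ge0$, then $Y_{\mu'}$ is $Y_\mu$ times a matrix of norm at most one. Both norms of $Y_{\mu'}$ are therefore bounded by those of $Y_\mu$.

Let $\Gamma_\mu$ be the value of $\Gamma$ at weight decay $\mu$. When it is bounded away from one, Lemma A.4, applied in an eigenbasis of $\Sigma$, gives w.h.p.
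$$\|Y_\mu\|\le CN^{-1/2},\qquad\|Y_\mu\|_F^2=(1+o(1))\frac{\Gamma_\mu}{1-\Gamma_\mu}.\tag{11}$$
In the remaining case $\mu=0$ and $P<N$, we have $Y_0=(X^\top X)^{-1}X^\top$ and $\Gamma_0=P/N$. There (11) follows from (G3).

**Step 2.** If $\Gamma\le\cos^2\alpha-\delta$, then $\tau^2\Gamma/(1-\Gamma)\le1-c$, so Lemma A.2 applies.

Suppose $\lambda>0$ or $P<N$. With $H_0=\Sigma^{1/2}X^\top X\Sigma^{1/2}$, Sylvester's identity gives
$$\det(\Phi^\top\Psi+\lambda+\zeta)=\det(H_0+\lambda+\zeta)\det(I+L(\zeta)Z)\ne0$$
for $\operatorname{Re}\zeta\ge0$. So the affine flow (4) converges exponentially.

Suppose $\lambda=0$ and $P>N$. By (7), all eigenvalues of $K$ have positive real part. Since $\dot r=-Kr$ and $\dot\Theta=-\Phi^\top r$, the residual decays exponentially and $\Theta$ converges.

**Step 3.** Now let $\Gamma\ge\cos^2\alpha+\delta$. Choose $\kappa_0>\kappa$ with $\mathrm{df}_2(\kappa_0)=(\cos^2\alpha+\delta/2)N$, and let $\lambda_0$ correspond to it in (5). Since $x^2-y^2\le2(x-y)$ for $0\le y\le x\le1$,
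$$\mathrm{df}_1(\kappa)-\mathrm{df}_1(\kappa_0)\ge\delta N/4.$$
It follows that $\zeta_0:=\lambda_0-\lambda\ge\delta\kappa_0N/4$.

Let $J=\min(N,P)$, and note that $J\ge N\Gamma$. Then
$$\frac{Js_J}{s_J+\kappa_0}\le\mathrm{df}_1(\kappa_0)\le(1-\delta/4)J,$$
so $s_J\le4\kappa_0/\delta$. Put $j_0=\lceil N\cos^2\alpha/8\rceil\le J$. Assumption 2.2 gives $s_j\le C_1\kappa_0$ for $j\ge j_0$. For $\kappa_1=C_2\kappa_0$ with $C_2$ a large constant,
$$\mathrm{df}_2(\kappa_1)\le j_0+\Big(\frac{C_1+1}{C_2}\Big)^2\mathrm{df}_2(\kappa_0)\le\frac{N\cos^2\alpha}2.$$
The corresponding weight decay satisfies $\lambda_1\le\kappa_1N\le C_0\zeta_0$ for a constant $C_0$.

**Step 4.** By (11) at $\lambda_1$, hypothesis (i) of Lemma A.3 holds. By (11) at $\lambda_0$, hypothesis (ii) holds with $V=I$. Hence $\Psi\Phi^\top$, and therefore $\Phi^\top\Psi$, has an eigenvalue $\mu$ with $\operatorname{Re}\mu<-\lambda$.

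Let $w^*\Phi^\top\Psi=\mu w^*$ with $w\neq0$. Along (4), $z=w^*\Theta$ satisfies $\dot z=-(\mu+\lambda)z+\text{const}$. So $|z|$ grows exponentially unless $\Theta(0)$ lies in a proper affine subspace. Since $z=\mu^{-1}w^*\Phi^\top(\Psi\Theta)$, the training predictions $\Psi\Theta$ grow exponentially too. ∎

**Corollary 3.1 (restated).** *In the convergent case, the limit from zero satisfies (6).*

*Proof.* Put $e=\Sigma^{1/2}(\Theta_\infty-\Theta^\star)$ and $\hat e=\Sigma^{1/2}(\hat\Theta-\Theta^\star)$. The limit lies in the range of $\Phi^\top$, and by (10) it satisfies
$$\Sigma^{1/2}X^\top\big(Xe+\tau Ze-\|h\|\varepsilon\big)+\lambda\Theta_\infty=0.$$
So it is the ridge estimate for the noise vector $\|h\|\varepsilon-\tau Ze$. This means $e=\hat e-LZe$ with $L=L(0)$, where $\hat e$ is independent of $Z$. If $\hat e=0$ then $e=0$, so assume $\hat e\ne0$.

Let $v=\sum_{j<k}(-LZ)^j\hat e$ with $k=\lceil\log^2N\rceil$. Then $e-v=(-LZ)^ke$, which is negligible relative to $\|e\|$ by Step 1 of Lemma A.2. Apply Lemma A.1 to $L$ and to the row vector $\hat e^\top L/\|\hat e\|$. We obtain
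$$\|LZe\|^2=(\|L\|_F^2+o(1))\|e\|^2,\qquad\langle\hat e,LZe\rangle=o(\|\hat e\|\|e\|).$$
Therefore $\|e\|^2=(1+o(1))\|\hat e\|^2/(1-\|L\|_F^2)$, and (11) gives (6). ∎

**Theorem 3.2 (restated).** *Under Assumption 3.1, w.h.p. the teacher is stable if $\Xi<1$ and unstable if $\Xi>1$.*

*Proof.* We compute $L(0)$ (Step 1), then treat $\Xi<1$ (Step 2) and $\Xi>1$ (Step 3).

**Step 1.** Let $\tilde d_i\in\mathbb R^{n\times P}$ be the restriction of $d_i$ to the tangent space $(\Theta^\star)^\perp$. It is independent of $q_i=d_i\Theta^\star$, which determines $h_i$ and $g_i$. Put $\tau_i=\tan\alpha_i$. As in (10),
$$\phi_i=\tilde d_i^\top h_i=\|h_i\|x_i,\qquad\psi_i=\tilde d_i^\top g_i=\frac{a_i}{\|h_i\|}(x_i+\tau_iz_i).$$
The matrices $X,Z$ with rows $x_i,z_i$ are standard Gaussian, and independent of each other and of the $q_i$. The $a_i$ are positive and bounded, and the $\tau_i$ are bounded.

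Put $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(a_i\tau_i)$ and $H_0=X^\top AX$. Then $\Phi^\top\Psi=H_0+X^\top BZ$, and $\Psi\Phi^\top$ is similar to $K=AXX^\top+BZX^\top$. Hence
$$L(\zeta)=(H_0+\zeta)^{-1}X^\top B=H_0(H_0+\zeta)^{-1}L(0).$$
On $\operatorname{Re}\zeta\ge0$, both norms of $L$ are largest at zero.

If $\rho<1$, then $L(0)=X^\top(XX^\top)^{-1}\operatorname{diag}(\tau_i)$, and (G3) applies. If $\rho>1$, the columns of $L(0)$ are $\tau_ia_iH_0^{-1}x_i$. Then Lemma A.4 applies with $N$ and $P$ exchanged and with weights $a_i$. By the law of large numbers, its $\kappa$ tends to $\nu$ and its $\Gamma$ tends to $\rho\,\mathbb E\ell^2<1$. In both cases,
$$\|L(0)\|\le CN^{-1/2},\qquad\|L(0)\|_F^2\to f=\frac{\rho\,\mathbb E[\ell^2\tan^2\alpha]}{1-\rho\,\mathbb E\ell^2}.$$
The numbers $f-1$ and $\Xi-1$ have the same sign.

**Step 2.** Let $\Xi<1$, so that Lemma A.2 applies. If $\rho>1$, then $\Phi^\top\Psi+\zeta=(H_0+\zeta)(I+L(\zeta)Z)$ is invertible for $\operatorname{Re}\zeta\ge0$. The teacher is then exponentially stable.

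If $\rho<1$, then by (7) all eigenvalues of $\Psi\Phi^\top$ have positive real part. So there is $M\succ0$ with $M\Psi\Phi^\top+\Phi\Psi^\top M\succ0$ at $\Theta^\star$, and hence on a neighborhood. Since $\dot r=-\Psi\Phi^\top r$, the quantity $r^\top Mr$ decays exponentially while $\Theta$ stays in that neighborhood. The distance traveled is then at most a fixed multiple of $\|r(0)\|$. Trajectories starting close enough therefore never leave.

**Step 3.** Let $\Xi>1$ and fix a small $\epsilon>0$. Choose $a_0>0$ with $\mathbb P(a<a_0)<\epsilon/2$. The nonzero eigenvalues of $X^\top X$ exceed $cN$. By interlacing, w.h.p. at most $\epsilon N$ nonzero eigenvalues of $H_0$ lie below $ca_0N$. For $\zeta_0=\epsilon ca_0N$,
$$\|L(\zeta_0)\|_F^2\ge(1+\epsilon)^{-2}\big(\|L(0)\|_F^2-C\epsilon\big).$$
For small $\epsilon$, this gives hypothesis (ii) of Lemma A.3 with $V=I$. Hypothesis (i) follows from $\|L(\zeta)\|\le C\sqrt N/\operatorname{Re}\zeta$. Thus $K$, and hence $\Phi^\top\Psi$, has an eigenvalue with negative real part. ∎

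**Theorem 3.3 (restated).** *Under Assumption 3.2, the teacher is unstable w.h.p. when $N/P$ is close enough to one.*

*Proof.* We isolate a Gaussian part of $\Psi$ (Step 1), estimate small singular values (Steps 2 and 3), and construct the matrix $V$ of Lemma A.3 (Step 4).

**Step 1.** Condition on the $q_i=d_iU^\star$. Let $\tilde d_i$ be the restriction of $d_i$ to the orthogonal complement of the columns of $U^\star$, and put $P'=(D-k)k$. The corresponding components of $\phi_i,\psi_i$ are $\tilde d_i^\top h_i$ and $\tilde d_i^\top g_i$. Collect them as the rows of $\tilde\Phi,\tilde\Psi\in\mathbb R^{N\times P'}$. The other $k^2+m$ components are square integrable functions of $q_i$. Hence
$$\Psi\Phi^\top=\tilde\Psi\tilde\Phi^\top+E,$$
where $E$ depends only on the $q_i$, has rank at most $k^2+m$, and has norm at most $CN$ w.h.p.

Let $g_i^\perp$ be the part of $g_i$ orthogonal to the columns of $h_i$, and let $b_i>0$ be its least singular value. Then $\tilde d_i^\top g_i^\perp$ is independent of $\tilde d_i^\top h_i$ and has covariance at least $b_i^2I$. So, jointly in law with $\tilde\Phi$,
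$$\tilde\Psi=\Psi_0+BZ,\qquad B=\operatorname{diag}(b_i),$$
where $Z$ is $N\times P'$ and independent of $(\tilde\Phi,\Psi_0)$. Each of $\tilde\Phi$ and $\Psi_0$ has independent centered Gaussian rows of bounded covariance. Both therefore have norm at most $C\sqrt N$ w.h.p.

Take $K_0=\Psi_0\tilde\Phi^\top+E$ and $F=\tilde\Phi^\top$. Since $\|K_0\|\le CN$, hypothesis (i) of Lemma A.3 holds for any $\zeta_0\asymp N$. We verify (ii) when $|P'-N|\le\epsilon N$, for a small constant $\epsilon$.

**Step 2.** Put $Y=B^{-1}\Psi_0$, $\mu=\epsilon N$, $G=(YY^\top+\mu)^{-1/2}$ and $T=\mu\operatorname{tr}G^2$. Let $Y_i$ be the $i$th row of $Y$, and let $M_i=\sum_{j\ne i}Y_jY_j^\top$. The Sherman–Morrison formula and interlacing give
$$\mu(G^2)_{ii}=\frac1{1+Y_i^\top(M_i+\mu)^{-1}Y_i},\qquad\mu\operatorname{tr}(M_i+\mu)^{-1}\le T+\epsilon N+1.$$
W.h.p. at least half of the $Y_i$ have covariance at most $C_1I$, where $C_1$ does not depend on $\epsilon$. Jensen's inequality, applied to these rows, yields
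$$\mathbb ET\ge\frac{N/2}{1+C_1(\mathbb ET+\epsilon N+1)/\mu}.$$
Therefore $\mathbb ET\ge2c_1\sqrt\epsilon N$, with $c_1>0$ independent of $\epsilon$. Replacing one row changes $T$ by at most one. By McDiarmid's inequality, $T\ge c_1\sqrt\epsilon N$ w.h.p.

**Step 3.** Choose $\beta=\beta(\epsilon)>0$ so that w.h.p. all but $\epsilon N$ indices satisfy $b_i\ge\beta$ and $\sigma_{\min}(h_i)\ge\beta$. Keep $\lfloor(1-2\epsilon)N\rfloor$ such rows of $\tilde\Phi$. The span of all kept rows but one has codimension at least $\epsilon N$. By a chi-square bound, w.h.p. each kept row is at squared distance at least $\beta^2\epsilon N/2$ from the span of the others.

The inverse squares of these distances and the inverse squares of the singular values of the submatrix have the same sum, which is thus at most $2/(\beta^2\epsilon)$. So the submatrix has at most $\epsilon N/2$ singular values below $\sigma=\beta\epsilon\sqrt N/2$. It follows that $\tilde\Phi$ has at least $(1-5\epsilon/2)N-1$ singular values of size at least $\sigma$.

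Let $\mathcal E$ consist of the vectors $v$ in the span of the corresponding left singular vectors such that $v^\top E=0$, and $v_i=0$ whenever $b_i<\beta$. For large $N$, its codimension in $\mathbb R^N$ is at most $4\epsilon N$.

**Step 4.** Let $\Pi$ be the orthogonal projection onto $G^{-1}B\mathcal E$, and put $\Lambda=\Pi GB^{-1}$. The rows of $\Lambda$ lie in $\mathcal E$. Consequently
$$\Lambda E=0,\qquad\|\Lambda\|\le\frac1{\beta\sqrt\mu},\qquad\Lambda=\Lambda'\tilde\Phi^\top\ \text{ with }\ \|\Lambda'\|\le\frac1{\beta\sigma\sqrt\mu}.$$
Also $\|\Lambda\Psi_0\|\le\|GY\|\le1$.

Choose $\zeta_0\in[\tfrac12\beta\sigma\sqrt\mu,\ \beta\sigma\sqrt\mu]$ with $K_0+\zeta_0$ invertible, and note that $\zeta_0\asymp N$. The matrix $V=\frac12(\Lambda\Psi_0+\zeta_0\Lambda')$ is independent of $Z$, has norm at most one, and satisfies $2VF=\Lambda(K_0+\zeta_0)$. Hence $VL(\zeta_0)=\frac12\Lambda B=\frac12\Pi G$. Its operator norm is at most $(\epsilon N)^{-1/2}$, and
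$$\|VL(\zeta_0)\|_F^2\ge\frac{T-4\epsilon N}{4\mu}\ge\frac{c_1}{4\sqrt\epsilon}-1.$$
For small $\epsilon$ this exceeds $2$, so (ii) holds. By Lemma A.3, $\Psi\Phi^\top$, and hence $\Phi^\top\Psi$, has an eigenvalue with negative real part. Since $P-P'$ is constant, we may take $\eta=\epsilon/3$. ∎
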